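# The Minimax Cost of Deficient Actions in Off-Policy Evaluation with Finite, Context-Free Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Action embeddings allow off-policy evaluation even when the target policy chooses actions that the logging policy never takes in the same context. The marginalized IPS (MIPS) estimator of Saito and Joachims does so through marginal importance weights, and in their experiments the loss from estimating these weights grows with the number of deficient actions. We determine how much loss is unavoidable in the worst case.

We consider $K$ actions, $M$ embedding values with an unknown context-free distribution, bounded rewards, and no direct effect. No action has logging probability above $1/s$ in any context, where $s\le K/2$. Averaged over contexts, logging is roughly uniform and the target policy gives no action much more than its uniform share. Given the average logging frequencies, we obtain the minimax mean squared error up to universal constants at every sample size $n$.

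If the weights have second moment at most $C$, MIPS with the true weights has error at most $C/n$. The minimax error is larger by a factor of order $(KM/s)/\log(KM/s)$ for all large $n$. If the weights are bounded by $C$ and $CM\ge\log^2(KM)$, deficiency does not affect the rate when $s\ge\sqrt{CKM}$, while deterministic logging requires of order $CKM/\log(KM)$ samples. These last conclusions also hold when the average logging frequencies are unknown.

## 1. Introduction

A recommender system usually shows each user items from a short candidate list. Off-policy evaluation (OPE) uses the resulting logs to estimate the value of a new policy. If that policy recommends items outside a user's list, the logs contain no rewards for those user–item pairs. Such actions are called *deficient*, and they make inverse propensity scoring (IPS) biased (Sachdeva et al., 2020).

Saito and Joachims (2022) showed that action embeddings can remove this bias. When an action affects the reward only through its embedding, it suffices that the logging policy covers the embeddings produced by the target policy. Their MIPS estimator reweights each reward by the ratio of the two embedding distributions. With the true ratio, which they call MIPS (true), deficient actions had essentially no effect in their experiments. With an estimated ratio, the gap to MIPS (true) widened as more actions became deficient. They left closing the gap between the two as future work.

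We determine how far this gap can be closed when actions may be deficient. We work with finite embeddings whose distribution depends only on the action, as in their synthetic experiments. We also assume that the policies use the catalog roughly evenly overall, so that an action deficient for one user is logged for others. We prove a lower bound for all estimators and match it with an explicit one. The rate is a worst case over policy pairs. It is sharp jointly in the sample size, the numbers of actions and embedding values, the number of supported actions, and the size of the weights. The estimator uses the average logging frequency of each action, which can be estimated at no cost in rate unless the embedding space is very small.

The answer depends on how the weights are controlled. A second-moment bound is all that MIPS (true) needs, but under this bound the gap persists at every large sample size. With bounded weights, the gap eventually closes up to a constant factor. The main technical step is a prior on probability vectors that is exactly normalized and yet has a product posterior. It lets the lower bound cover the regime where most actions never appear in the logs.

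## 2. Off-Policy Evaluation with Deficient Actions

We use the contextual bandit model with embeddings and discuss related work in Appendix A. The log consists of $n$ independent rounds
$$(x,a,e,r)\sim p(x)\,\pi_0(a|x)\,p(e|a)\,p(r|x,e),\qquad r\in[0,1].$$
There are $K$ actions and $M\ge3$ embedding values, and the context space is arbitrary. This factorization says that the embedding distribution is context-free and that the action has no direct effect on the reward. The logging policy $\pi_0$ and target policy $\pi$ are known. The distributions $p(e|a)$ and $p(r|x,e)$ are unknown.

Define
$$u(x,e)=\sum_a\pi_0(a|x)p(e|a),\qquad v(x,e)=\sum_a\pi(a|x)p(e|a),\qquad w=v/u,$$
and $q(x,e)=\mathbb E[r|x,e]$. We write $\langle f\rangle=\mathbb E_{p(x)}\sum_{e:\,u(x,e)>0}f(x,e)$. The *exposures* of an action are $\mu_0(a)=\mathbb E_{p(x)}\pi_0(a|x)$ and $\mu(a)=\mathbb E_{p(x)}\pi(a|x)$.

**Assumption 2.1** (Spread and Exposure). For an integer $1\le s\le K/2$ and all $x,a$,
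$$\pi_0(a|x)\le \frac1s,\qquad \frac1{2K}\le\mu_0(a)\le\frac2K,\qquad \mu(a)\le\frac2K .$$

The main example is a logging policy that is uniform on a personalized list of $s$ actions, leaving $K-s$ deficient actions in each context. The case $s=1$ includes deterministic logging. Some condition on exposure is necessary, since nothing can be learned about the embedding of an action that is never logged.

**Assumption 2.2** (Embedding Overlap). We have $v=0$ wherever $u=0$. For some $C\ge4$, one of the following holds, and we index the two cases by $\gamma$:
$$w\le C\quad(\gamma=1),\qquad\qquad \langle uw^2\rangle\le C\quad(\gamma=\tfrac12).$$

The policy value is $V=\langle vq\rangle$. In both cases, MIPS (true), which is $n^{-1}\sum_i w(x_i,e_i)r_i$, is unbiased with variance at most $C/n$. We compare it with the minimax risk
$$R_n=\inf_{\hat V}\ \sup\ \mathbb E(\hat V-V)^2 .$$
The supremum is over all policies and distributions that satisfy both assumptions with the given $(K,M,s,C,\gamma)$. The estimator may be randomized and may use these parameters, the log, both policies, and $\mu_0$. Section 3.3 treats unknown $\mu_0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

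## 3. The Limits of Marginalized Importance Weighting

A toy example shows what an estimator has to do. Suppose $\pi_0$ plays $a_1$ in context $x_1$ and $a_2$ in context $x_2$, and $\pi$ swaps them. The rounds at $x_1$ reveal $q(x_1,\cdot)$, while the rounds at $x_2$ reveal $p(\cdot|a_2)$. The value at $x_1$ is found by matching the two groups of rounds through their embeddings. This is hardest for embeddings that $a_1$ produces so rarely that their frequency cannot be estimated.

Each logging distribution $u(x,\cdot)$ is effectively observed about $m$ times, where
$$m=\frac{ns}{K}.$$
The target mass on embeddings with $u\le t$ is at most of order $\psi(t)=(CMt)^\gamma$. We define
$$\Lambda=\min\Big\{\frac{KM}{s},\ \frac ns\,\psi\Big(\frac1m\Big)\Big\},\qquad L_*=\min\Big\{L\in\{1,2,\dots\}:\Big(2+\frac Lm\Big)^L\ge\Lambda\Big\},$$
and
$$\mathcal R_n=\min\bigg\{1,\ \ \frac Cn+\Big(\frac{CKM}{n^2}\Big)^{\frac{2\gamma}{1+\gamma}}+\Big(\frac{CM}{L_*(L_*+m)}\Big)^{2\gamma}\bigg\}.\tag{1}$$

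### 3.1. Theoretical Analysis

**Theorem 3.1** (Cost of Deficient Actions). *Under Assumptions 2.1 and 2.2, $R_n\gtrsim\mathcal R_n$ for every $n\ge1$. The bound holds for one fixed pair of policies, with $p(x)$ known and with $\pi_0(\cdot|x)$ uniform on exactly $s$ actions.* The proof is in Appendix B.1.

The three terms of (1) have different sources. The first is reward noise, which MIPS (true) also pays. The second arises because a reward must be matched with another round in which the target action produced the same embedding. It does not involve $s$. The third is the cost of deficiency, and it comes from embeddings that are rare under a context's own candidate list. In this term, $\Lambda$ measures the number of useful matches among rare embeddings. The quantity $L_*$ is the number of moments of their frequencies that these matches reveal. When $m\ge\log(2+\Lambda)$, we have $L_*\asymp\log(2+\Lambda)$.

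The same construction rules out two natural ways of imitating MIPS (true).

**Proposition 3.2** (Unbiasedness and Weight Recovery). *On the class defined by Assumptions 2.1 and 2.2:*

*(a) no estimator of $V$ is unbiased, for any $n$;*

*(b) if $n\le KM/2$, every estimator $\hat w$ of the weights satisfies $\sup\mathbb E\langle u|\hat w-w|\rangle\gtrsim1$.*

The proof is in Appendix B.2.

### 3.2. An Estimator That Attains the Bound

We keep the form of MIPS and estimate $v$ and $1/u$ separately. The estimator uses a degree $\ell\ge1$, a level $0<z\le m/48$, and working exposures $\hat\mu(a)\in[1/(4K),4/K]$. For now, $\hat\mu=\mu_0$.

Let $k=n/12$. From the last $\lfloor n/2\rfloor$ rounds, take disjoint folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of independent $\mathrm{Poisson}(k)$ sizes. If there are too few rounds, output $1/2$. Define
$$\hat v(x,e)=\frac1k\sum_{i\in\mathcal D_2}\mathbb 1\{e_i=e\}\frac{\pi(a_i|x)}{\hat\mu(a_i)}.$$

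To estimate $1/u(x,e)$, retain each round $i\in\mathcal D_3$ independently with probability $\rho(x,a_i)$, where
$$\rho(x,a)=\frac{z\,\pi_0(a|x)}{k\,\hat\mu(a)}\le1 .$$
Let $N(x,e)$ count the retained rounds with embedding $e$. The simple estimate $z/(N+1)$ is biased for rare embeddings, and we correct it in the manner of Wu and Yang (2019). With $T_\ell$ the Chebyshev polynomial and $B=\min\{2\ell,8z\}$, define $h$ and $g$ by
$$P(\lambda)=\frac{B\,\big(1-T_\ell(1-2\lambda/B)\big)}{2\ell^2\lambda}=\sum_{t\ge0}h(t)\frac{\lambda^t}{t!},\qquad g(t)=z\,\frac{1-h(t+1)}{t+1}.$$
Let $\hat g(x,e)=\mathbb E[g(N(x,e))\mid\mathcal D_3]$, which averages out the retention step. Our estimator is
$$\hat V=\frac1k\sum_{i\in\mathcal D_1}\hat v(x_i,e_i)\,\hat g(x_i,e_i)\,r_i,\tag{2}$$
clipped to $[0,1]$.

**Theorem 3.3** (Matching Upper Bound). *Under Assumptions 2.1 and 2.2, there is a choice of $(\ell,z)$, depending only on $(n,K,M,s,C,\gamma)$, for which the estimator with $\hat\mu=\mu_0$ has mean squared error $\lesssim\mathcal R_n$. Hence $R_n\asymp\mathcal R_n$ for every $n\ge1$.* The proof, including the choice of $(\ell,z)$, is in Appendix B.3.

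### 3.3. Estimating the Exposures

The exposures depend only on the logging policy and the context distribution. When they are unknown, we average $\pi_0(a|x_i)$ over the first $\lceil n/2\rceil$ rounds and clip the result to $[1/(4K),4/K]$.

**Proposition 3.4** (Unknown Exposures). *Under Assumptions 2.1 and 2.2, the estimator with these working exposures has mean squared error $\lesssim\mathcal R_n+\min\{1,m^{-2}\}$. This is $\lesssim\mathcal R_n$ whenever $CM\ge\log^2(KM)$.* The proof is in Appendix B.4.

## 4. Implications for MIPS

We now use the rate to answer three questions. Assumptions 2.1 and 2.2 remain in force, and Appendix B.5 derives the corollaries.

**Can more data close the gap to MIPS (true)?** Under a second-moment bound, it cannot.

**Corollary 4.1** (Persistent Gap). *Let $\gamma=1/2$. For each $(K,M,s,C)$ and all sufficiently large $n$,*
$$R_n\asymp\frac Cn\cdot\frac{KM/s}{\log(KM/s)},$$
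*whether or not the exposures are known.*

Thus the number of actions, which the true weights remove from the error bound, returns in the leading term.

**How many actions must the logging policy support?** With bounded weights, there is a threshold.

**Corollary 4.2** (Support Threshold). *Let $\gamma=1$ and $CM\ge\log^2(KM)$. Then $\Lambda=\min\{KM/s,\ CKM/s^2\}$ and*
$$R_n\asymp\min\bigg\{1,\ \frac Cn+\frac{CKM}{n^2}+\Big(\frac{CKM}{ns\log(2+\Lambda)}\Big)^2\bigg\},$$
*whether or not the exposures are known. For $\varepsilon$ below a universal constant, the sample size needed for mean squared error $\varepsilon^2$ is of order*
$$\frac C{\varepsilon^2}+\frac{\sqrt{CKM}}{\varepsilon}+\frac{CKM}{\varepsilon\, s\log(2+\Lambda)}.$$

For $s\ge\sqrt{CKM}$, the last term is absorbed by the second, and the rate does not depend on $s$. As $s/\sqrt{CKM}\to0$, the ratio of the last term to the second diverges. At $s=1$, a small constant error requires of order $CKM/\log(KM)$ samples, whereas order $C$ samples suffice for MIPS (true).

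For fixed $C$ and $\varepsilon$, all these sample sizes are $o(KM)$. By Proposition 3.2(b), the value can therefore be estimated before the weights can.

**Does a very small embedding space remove the problem?** Even three embedding values leave a polynomial dependence on $K$.

**Corollary 4.3** (Few Embedding Values). *Fix $C$, $M$ and $\gamma$, and let the exposures be known. Let $n=\lceil K^\alpha\rceil$ and $s=\lceil K^\beta\rceil$, with $\alpha>0$ and $0\le\beta<1$. Then $R_n\to0$ as $K\to\infty$ if and only if $\alpha>1/2$ and $\alpha\ge1-\beta$.*

## 5. Conclusion and Future Work

We determined the minimax error of OPE with deficient actions for finite, context-free embeddings with no direct effect and roughly even, known exposure. Embedding overlap identifies the policy value in this model. The accuracy with which it can be estimated still depends on how many actions each context supports, and no method of estimating the weights avoids this dependence.

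The results are theoretical, and we have not optimized constants. The lower bound uses disjoint candidate lists on a constant fraction of the contexts. Lists designed to overlap might allow a better rate, so a characterization for each policy pair would be useful. Other open cases are strongly uneven exposure, embedding distributions with product structure, and the exact rate with unknown exposures when $CM<\log^2(KM)$.

## A. Related Work

**Embeddings and Deficient Support:** Saito and Joachims (2022) express the bias and variance of MIPS in terms of the error of the estimated weights, but do not bound that error. Later work adds reward models (Saito et al., 2023; Shimizu and Forastiere, 2023), marginalizes further (Taufiq et al., 2023), or learns the embedding (Cief et al., 2024). Deficient support has been addressed through side information (Felicioni et al., 2022) and through the randomness of clicks (Tanaka et al., 2026). Kishimoto et al. (2026) study actions that are logged in no context, which Assumption 2.1 excludes. We know of no earlier minimax rate for embedding-based OPE in terms of the number of supported actions. The $C/n$ term alone is standard (Wang et al., 2017).

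**Unknown Propensities on Large Alphabets:** The closest result concerns treatment effects with two arms, $d$ covariate values and fixed overlap. Zeng et al. (2024) proved the lower bound $1/n+(d/(n\log n))^2$ for $d\lesssim n\log n$, and Tan and Syrgkanis (2026) report a matching estimator. Corollary 4.2 has this form when $K=2$, $s=1$ and $C$ is fixed. Our rate covers every $K$ and $s\le K/2$, is sharp in the overlap parameter, and allows unbounded weights. It also covers the case where many distributions are each observed less than once on average. Ma et al. (2021) used Chebyshev polynomials for OPE in multi-armed bandits with a partially known logging policy. They also proved a multiplicative gap between known and unknown logging policies. In our problem, the logging policy is fully known.

**Proof Techniques:** Polynomial bias correction and moment matching follow Jiao et al. (2015) and Wu and Yang (2019). Hiding a signal behind random signs, so that only coincidences reveal it, is also standard (Paninski, 2008; Robins et al., 2009). Lemma B.1 adapts the dual polynomial on square nodes of Špalek (2008). Bun et al. (2018) exploited the decay of such polynomials to handle a constraint on total mass. Our additional step is to reweight the whole prior by a power of its normalizing sum. This cancels the normalization in the likelihood, so we need neither approximate probability vectors nor a truncation argument.

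## B. Proofs and Derivations

Throughout, $\delta_*$ solves $n^2\delta_*\psi(\delta_*)=K$. The second term of (1) equals $\psi(\delta_*)^2$, and the third equals $\psi\big(1/(L_*(L_*+m))\big)^2$.

### B.1. Proof of Theorem 3.1

We begin with a signed measure that has vanishing moments and most of its mass at one point.

**Lemma B.1.** *For an integer $L\ge1$, let $\mathcal T=\{1,100\}\cup\{400i^2:1\le i\le L\}$. There is a nowhere-zero function $\omega$ on $\mathcal T$ with $\omega(1)=1$ such that $\sum_t\omega(t)t^d=0$ for $d=1,\dots,L$, and*
$$\sum_{t\ne1}|\omega(t)|\exp\Big(\frac t{800L}\Big)\le0.03,\qquad \sum_{t\ne1}t\,|\omega(t)|\exp\Big(\frac t{800L}\Big)\le4 .$$

*Proof.* Let $U(t)=t\prod_{i=1}^L(t-400i^2)$ and $F(t)=(t-1)(t-100)U(t)$. Put $\omega(t)=F'(1)/F'(t)$. By Lagrange interpolation, the sum of $t^d/F'(t)$ over the $L+3$ roots of $F$ vanishes for $d\le L+1$. The root $0$ contributes nothing when $d\ge1$, which proves the moment identities.

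Let $W=400^L(L!)^2$. Then $|U(1)|\le W$ and
$$|U(100)|=100W\prod_{i=1}^L\Big(1-\frac1{4i^2}\Big)\ge50W,$$
so $|\omega(100)|\le1/50$. At $t=400i^2$ we have $(t-1)(t-100)\ge t^2/2$ and $|U'(t)|=400^L(L-i)!\,(L+i)!/2$. Moreover,
$$\frac{(L!)^2}{(L-i)!\,(L+i)!}=\prod_{j=1}^i\Big(1-\frac i{L+j}\Big)\le\exp\Big(-\frac{i^2}{2L}\Big).$$
Hence $|\omega(t)|\le400\,t^{-2}\exp(-t/(800L))$ at these nodes. The first sum is at most $\exp(1/8)/50+\sum_i(400i^4)^{-1}<0.03$. The second is at most $2\exp(1/8)+\sum_ii^{-2}<4$. ∎

**Policies.** Identify contexts with actions and let $p(x)$ be uniform. Put $J=\lfloor K/(2s)\rfloor$, so that $K/4\le Js\le K/2$. Choose disjoint blocks $\mathcal A_1,\dots,\mathcal A_J$ of $s$ actions each, and arrange the remaining actions on a cycle. Give each $x$ in a block its own partner $x^+$ on the cycle.

- For $x\in\mathcal A_j$, the policy $\pi_0$ is uniform on $\mathcal A_j$ and $\pi$ plays $x^+$.
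- For $x$ on the cycle, both policies are uniform on the $s$ consecutive actions starting at $x$.

Then $\mu_0\equiv1/K$ and $\mu\le2/K$, so Assumption 2.1 holds.

**Embeddings and rewards.** Fix integers $D\ge L\ge1$ and a number $0<\delta\le1/(3200LD)$. Define $M'$ and $\nu$ by
$$M'=\min\Big\{\Big\lfloor\frac{M-1}2\Big\rfloor,\Big\lfloor\frac1{100\delta}\Big\rfloor\Big\},\qquad M'\nu=\tfrac18\min\{1,(CM'\delta)^\gamma\}.$$
Since $M'\ge\min\{M/4,1/(200\delta)\}$, we have
$$\min\{1,\psi(\delta)\}\lesssim M'\nu\le\psi(\delta)/8.\tag{3}$$

We use a null embedding and the embeddings $(c,b)$, with *index* $c\in\{1,\dots,M'\}$ and $b=\pm1$. An instance is specified by numbers $t_{jc}\in\mathcal T$ and signs $\sigma_{xc}$ and $\theta$. Put $\tau_{jc}=\operatorname{sign}\omega(t_{jc})$ and $S_j=1+\delta\sum_ct_{jc}$. Define a distribution $Q_j$ on $\{0,\dots,M'\}$ by
$$Q_j(0)=1/S_j,\qquad Q_j(c)=\delta t_{jc}/S_j .$$

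The actions generate embeddings as follows.

- An action in $\mathcal A_j$ draws $Z\sim Q_j$, a fair coin, and a uniform sign $b$. It emits $(Z,b)$ if $Z\ne0$ and the coin shows heads.
- The partner $x^+$ of $x\in\mathcal A_j$ draws $Z\sim Q_j$ and an independent label. The label equals each index $c$ with probability $\nu$ and is otherwise empty. The action emits $(c,\sigma_{xc})$ if $Z=0$ and the label is $c$.
- In all other cases, and for all other actions, the embedding is null.

The reward is $(1+\theta b\,\sigma_{xc}\tau_{jc})/2$ if $x\in\mathcal A_j$ and $e=(c,b)$. Otherwise it is $1/2$.

For $x\in\mathcal A_j$, we have $u(x,(c,b))=\delta t_{jc}/(4S_j)$ and $v(x,(c,b))=\mathbb 1\{b=\sigma_{xc}\}\,\nu/S_j$. Thus $w\le4\nu/\delta$ on these embeddings, and $w\le2$ on the null embedding. For all other contexts, $w=1$. If $\gamma=1$, this gives $w\le C$. If $\gamma=1/2$, it gives $\langle uw^2\rangle=\langle vw\rangle\le2+4M'\nu^2/\delta\le C$. Every instance therefore satisfies Assumption 2.2. Its value is
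$$V=\frac12+\theta G,\qquad G=\frac{s\nu}{2K}\sum_{j,c}\frac{\tau_{jc}}{S_j}.$$

**Prior.** Let $\theta$ and all $\sigma_{xc}$ be independent uniform signs. Independently for each block, draw the vector $(t_{jc})_c$ with probability proportional to
$$S_j^{\,D}\prod_c|\omega(t_{jc})|.\tag{4}$$

**Lemma B.2.** *We have $\mathbb Et_{jc}\le5$, $\mathbb EG>0$, and $\Pr(G\ge M'\nu/16)\ge3/4$.*

*Proof.* Given the other coordinates, the ratio of the probabilities of $t_{jc}=t$ and $t_{jc}=1$ is at most
$$|\omega(t)|(1+\delta t)^D\le|\omega(t)|\exp(t/(800L)).$$
Lemma B.1 then gives $\Pr(t_{jc}\ne1)\le0.03$ and $\mathbb Et_{jc}\le5$. In particular, $\mathbb E(S_j-1)\le5M'\delta\le0.05$. Since
$$0\le1-\tau_{jc}/S_j\le(S_j-1)+2\cdot\mathbb 1\{t_{jc}\ne1\},$$
the mean of $1-\tau_{jc}/S_j$ is at most $0.11$, so $\mathbb EG>0$. By Markov's inequality, the average of $\tau_{jc}/S_j$ over $(j,c)$ is at least $1/2$ with probability at least $0.78$. On this event, $G\ge JsM'\nu/(4K)\ge M'\nu/16$. ∎

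We will use the following standard bound. If $Y$ is binomial with mean at most $y$, then for every integer $d\ge1$,
$$\Pr(Y\ge d)\le y^d/d!\le(3y/d)^d.\tag{5}$$

**Lemma B.3.** *Let $\mathrm{TV}$ be the total variation distance between the laws of the log given $\theta=1$ and given $\theta=-1$. Then*
$$\mathrm{TV}\le\eta\,\min\Big\{\frac{KM}s,\ \frac{n^2\delta\psi(\delta)}K\Big\},$$
*where*
$$\eta=\Pr\big(\mathrm{Bin}(n,2s/K)\ge D-1\big)+2^{-L}\,\mathbb 1\{D>L\}.$$
*If $L=D=n$, then $\mathrm{TV}=0$.*

*Proof.* For each block, generate an infinite i.i.d. sequence from $Q_j$. Each round whose action is in $\mathcal A_j$, or is a partner of such an action, takes the next unused term as its $Z$. The number $n_j$ of these rounds is $\mathrm{Bin}(n,2s/K)$. Let $N_{jc}$ count the occurrences of $c$ among the first $D$ terms.

Let $\mathcal F$ consist of all contexts, actions, coins, labels and uniform signs $b$, together with the first $\max\{D,n_j\}$ terms of each sequence. It is independent of $\theta$ and $\sigma$, and it determines the index emitted in each round. Say that $(j,c)$ is *matched* if, for some $x\in\mathcal A_j$, index $c$ is emitted both in a round with context $x$ and in a round with action $x^+$.

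*Only matched pairs carry information about $\theta$.* Beyond $\mathcal F$, the log reveals $\sigma_{xc}$ if $x^+$ emits index $c$. It reveals $\theta\tau_{jc}\sigma_{xc}$ if index $c$ is emitted in context $x$. The $\sigma_{xc}$ are independent and uniform. Given $(\mathcal F,t,\theta)$, the law of the log therefore depends on $(t,\theta)$ only through the products $\theta\tau_{jc}$ of the matched pairs.

*The posterior factorizes.* The blocks are independent given $\mathcal F$. If $n_j\le D$, then $\mathcal F$ contains exactly $D$ draws from $Q_j$. Their likelihood is $S_j^{-D}\prod_c(\delta t_{jc})^{N_{jc}}$. Multiplying by (4) shows that the posterior is proportional to
$$\prod_c|\omega(t_{jc})|\,t_{jc}^{N_{jc}} .$$
The coordinates are thus conditionally independent. By the moment identities of Lemma B.1, $\tau_{jc}$ is conditionally uniform whenever $1\le N_{jc}\le L$.

Call a matched pair *bad* if $n_j>D$ or $N_{jc}>L$. A matched pair that is not bad has $1\le N_{jc}\le L$. If no pair is bad, the signs $\tau_{jc}$ of all matched pairs are therefore independent and uniform given $\mathcal F$, and the conditional law of the log does not depend on $\theta$. Hence $\mathrm{TV}\le\Pr(\text{some pair is bad})$. When $L=D=n$, no pair can be bad.

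*First bound.* We always have $Q_j(c)\le400L^2\delta\le L/(8D)$. By (5), given $t$, any fixed set of at most $D$ draws contains $c$ at least $L$ times with probability at most $2^{-L}$. The event $N_{jc}>L$ also requires $D>L$. A union bound over $(j,c)$ gives $\mathrm{TV}\le JM'\eta\le\eta KM/s$.

*Second bound.* Fix distinct rounds $i,i'$, a context $x\in\mathcal A_j$, and an index $c$. For these to witness a match, we need $x_i=x$ and $a_{i'}=x^+$, which has probability $K^{-2}$. We also need round $i$ to draw $Z=c$ and round $i'$ to have label $c$. Given $t$ and all contexts and actions, this has probability $\nu Q_j(c)$.

Condition on $t$ and on these four events. Then $n_j-2\sim\mathrm{Bin}(n-2,2s/K)$. If $n_j\le D$, the event $N_{jc}>L$ requires at least $L$ occurrences of $c$ among the other $D-1$ draws. So the conditional probability that $n_j>D$ or $N_{jc}>L$ is at most $\eta$. We sum over $(i,i',x,c)$ and use $\mathbb EQ_j(c)\le5\delta$ and (3):
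$$\mathrm{TV}\le n^2\cdot\frac K2\cdot M'\cdot\frac{5\delta\nu\eta}{K^2}\le\eta\,\frac{n^2\delta\psi(\delta)}K.\qquad∎$$

**Completing the proof.** Suppose $\mathrm{TV}\le1/4$. For any estimator, the sign of $\hat V-1/2$ differs from $\theta$ with probability at least $3/8$. By Lemma B.2, $|\hat V-V|\ge M'\nu/16$ with probability at least $1/8$. With (3), we obtain
$$\mathrm{TV}\le\tfrac14\quad\Longrightarrow\quad R_n\gtrsim\min\{1,\psi(\delta)^2\}.\tag{6}$$
It suffices to prove the lower bound for each term of (1), truncated at one.

*Third term.* Take $\delta=1/(3200LD)$, with $L$ and $D$ as below. In both cases $D\ge m$, so $\delta\le1/m$ and Lemma B.3 gives $\mathrm{TV}\le\eta\Lambda\le\eta\,(2+L_*/m)^{L_*}$.

- If $m\le L_*$, take $L=D=19L_*$. By (5), $\eta\le(m/(3L_*))^{18L_*}\le(2+L_*/m)^{-18L_*}$.
- If $m>L_*$, take $L=4L_*$ and $D=\lceil13m\rceil$. Then $D-1\ge12m$, so $\eta\le2^{-12L_*}+2^{-4L_*}$, while $(2+L_*/m)^{L_*}\le3^{L_*}$.

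In both cases $\mathrm{TV}\le1/4$ and $LD\lesssim L_*(L_*+m)$. Now (6) gives the third term.

*Second term.* Take $L=D=1$ and $\delta=\min\{1/3200,\delta_*/4\}$. Then $\eta=1$ and $\mathrm{TV}\le1/4$, so (6) gives $R_n\gtrsim\min\{1,\psi(\delta_*)^2\}$.

*First term.* Keep the policies and use two embedding values, $0$ and $1$. Actions in blocks emit $1$ with probability $1/C$, and all other actions always emit $1$. Then $w\le C$, so Assumption 2.2 holds for both values of $\gamma$. Let the reward be $\mathrm{Bernoulli}(1/2\pm\varepsilon)$ when $x$ is in a block and $e=1$, and zero otherwise. For $\varepsilon\le1/4$, the two values differ by at least $\varepsilon/2$, and the Kullback–Leibler divergence between the logs is $\lesssim n\varepsilon^2/C$. Take $\varepsilon$ to be a small constant times $\min\{1,\sqrt{C/n}\}$. Pinsker's inequality and the same testing argument give $R_n\gtrsim\min\{1,C/n\}$. ∎

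### B.2. Proof of Proposition 3.2

(a) Use the construction above with $L=D=n$ and $\delta=1/(3200n^2)$. By Lemma B.3, any estimator has the same prior mean given $\theta=1$ as given $\theta=-1$. An unbiased estimator would have means $1/2\pm\mathbb EG$, and these differ by Lemma B.2.

(b) Take $L=D=1$ and $\delta=1/(3200M)$. Then $M'\nu\gtrsim1$ and $\nu\le1/(2M)$. Fix $x\in\mathcal A_j$ and $c$. The probability that index $c$ is ever emitted by $x^+$ or in context $x$ is at most $n(\nu+5\delta)/K\le1/2$.

Outside this event, the log does not depend on $\sigma_{xc}$. The two possible vectors $(v(x,(c,b)))_{b=\pm1}$ are at $\ell_1$ distance $2\nu/S_j$, and $u(x,\cdot)$ is the same for both. Averaged over $\sigma_{xc}$, the error $\sum_b|u\hat w-v|$ at $(x,c)$ is therefore at least $\nu/S_j$. Since $\mathbb E[1/S_j]\ge0.95$, its overall mean is at least $0.45\nu$. Summing over $c$ and averaging over $x$ gives $\mathbb E\langle u|\hat w-w|\rangle\ge0.45M'\nu/4\gtrsim1$. ∎

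### B.3. Proof of Theorem 3.3

We first record three consequences of Assumption 2.2. For every $y>0$,
$$\Big\langle\frac v{1+yu}\Big\rangle\le\psi(1/y),\qquad\langle u+v^2/u\rangle\le2C,\qquad\Big\langle\frac{u+v^2/u}{1+yu}\Big\rangle\le\frac{2y\,\psi(1/y)^2}M.\tag{7}$$
For $\gamma=1$, these follow from $v\le Cu$ and $u/(1+yu)\le1/y$. For $\gamma=1/2$, the first follows from Cauchy–Schwarz and $u/(1+yu)^2\le1/y$. The second is then immediate, and the right side of the third equals $2C$.

By Chebyshev's inequality, the folds run out of rounds with probability at most $4/n$. Clipping only reduces the error. We may therefore analyze (2) without clipping and with an unlimited supply of rounds.

For later use, we allow any fixed $\hat\mu(a)\in[1/(4K),4/K]$. Put $\xi_a=\mu_0(a)/\hat\mu(a)\in[1/8,8]$ and
$$\tilde u=\sum_a\xi_a\pi_0(a|x)p(e|a),\qquad\tilde v=\sum_a\xi_a\pi(a|x)p(e|a),\qquad\tilde V=\langle qu\tilde v/\tilde u\rangle.$$
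Then $\tilde u\asymp u$ and $\tilde v\asymp v$. If $\hat\mu=\mu_0$, then $\tilde V=V$.

**Lemma B.4.** *With $\Gamma=72^\ell(1+\ell/z)^{2\ell-2}$,*
$$\mathbb E(\hat V-\tilde V)^2\lesssim\psi\Big(\frac1{\ell(\ell+z)}\Big)^2+\frac Cn+\Gamma\Big[\frac{z\,\psi(1/z)^2}{nM}+\frac{Kz\,\psi(1/z)}{n^2}\Big].\tag{8}$$

*Proof.* A sum of a $\mathrm{Poisson}(k)$ number of i.i.d. terms $f$ has mean $k\,\mathbb Ef$ and variance $k\,\mathbb Ef^2$. Hence $\mathbb E\hat v=\tilde v$ and $\mathbb E\hat v^2\lesssim v^2+Kv/n$. By thinning, $N=N(x,e)$ is Poisson with mean $\lambda=z\tilde u\le8z$.

*Bias.* Since $T_\ell'(1)=\ell^2$, we have $h(0)=P(0)=1$. Therefore
$$\tilde u\,\mathbb Eg(N)=\lambda\,\mathbb E\frac{1-h(N+1)}{N+1}=\mathbb E[1-h(N)]=1-\exp(-\lambda)P(\lambda).$$
We claim that, for $0<\lambda\le8z$,
$$\exp(-\lambda)|P(\lambda)|\le\min\{1,\ B/(\ell^2\lambda)\}.$$
For $\lambda\le B$, this follows from $0\le1-T_\ell(y)\le\min\{2,\ell^2(1-y)\}$ on $[-1,1]$. If $\lambda>B$, then $B=2\ell$, and the claim follows from $|T_\ell(1-2\lambda/B)|\le(4\lambda/B)^\ell\le\exp(\lambda)$.

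Now $\mathbb E\hat V=\langle qu\tilde v\,\mathbb Eg(N)\rangle$, so (7) gives
$$|\mathbb E\hat V-\tilde V|\lesssim\Big\langle v\min\Big\{1,\frac B{\ell^2zu}\Big\}\Big\rangle\lesssim\psi\Big(\frac B{\ell^2z}\Big)\lesssim\psi\Big(\frac1{\ell(\ell+z)}\Big).$$

*Moments of $g$.* The coefficients of $y\mapsto T_\ell(1-2y)$ alternate in sign, so their absolute values sum to $T_\ell(3)\le6^\ell$. Thus $h(t)=0$ for $t\ge\ell$, and for $t<\ell$,
$$|h(t)|\le6^\ell(\ell/B)^t\le6^\ell(1+\ell/z)^{\ell-1}.$$
We also use two Poisson bounds:
$$\Pr(N\le\ell)\le2^\ell\exp(-\lambda/2),\qquad\mathbb E\frac1{(N+1)\cdots(N+i)}\le\lambda^{-i}.$$
Write $\Delta g(t)=g(t+1)-g(t)$. Treating $z/(t+1)$ and the correction separately gives
$$\mathbb Eg(N)^2\lesssim z^2\big(\min\{1,\lambda^{-2}\}+\Gamma\exp(-\lambda/2)\big),\qquad\mathbb E(\Delta g(N))^2\lesssim z^2\big(\lambda^{-4}+\Gamma\exp(-\lambda/2)\big).$$
Let $\Phi=1+\Gamma/(1+zu)$. Since $\lambda\asymp zu$, it follows that
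$$u^2\,\mathbb Eg(N)^2\lesssim\Phi,\qquad u\,\mathbb Eg(N)^2\lesssim\frac{z\Gamma}{1+zu},\qquad z^2u^4\,\mathbb E(\Delta g(N))^2\lesssim\Phi.\tag{9}$$

*Variance.* The law of total variance gives one term for each fold. By Jensen's inequality, $\mathbb E\hat g^2\le\mathbb Eg(N)^2$. The first fold contributes
$$\mathbb E\operatorname{Var}(\hat V|\mathcal D_2,\mathcal D_3)\le\frac1k\langle u\,\mathbb E\hat v^2\,\mathbb E\hat g^2\rangle\lesssim\frac1n\Big\langle\frac{v^2}u\Phi\Big\rangle+\frac{Kz\Gamma}{n^2}\Big\langle\frac v{1+zu}\Big\rangle .$$

For the second fold, write
$$\mathbb E[\hat V|\mathcal D_2,\mathcal D_3]=\frac1k\sum_{i\in\mathcal D_2}f(a_i,e_i),\qquad f(a,e)=\frac{\mathbb E_x[\pi(a|x)\,qu\hat g]}{\hat\mu(a)}.$$
Cauchy–Schwarz gives $f^2\le\mu(a)\,\mathbb E_x[\pi(a|x)u^2\hat g^2]/\hat\mu(a)^2$. Since $\mu_0\mu/\hat\mu^2\lesssim1$, this fold contributes
$$\frac1k\sum_{a,e}\mu_0(a)p(e|a)\,\mathbb Ef(a,e)^2\lesssim\frac1n\langle v\Phi\rangle\le\frac1n\langle(u+v^2/u)\Phi\rangle .$$

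For the third fold, let $H=\mathbb E[\hat V|\mathcal D_3]=\langle qu\tilde v\hat g\rangle$. This is a bounded function of the counts of the pairs $(a,e)$ in $\mathcal D_3$. The counts are independent Poisson variables with means $k\mu_0(a)p(e|a)$. The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) states that
$$\operatorname{Var}H\le\sum_{a,e}k\mu_0(a)p(e|a)\,\mathbb E(\nabla_{a,e}H)^2,$$
where $\nabla_{a,e}H$ is the change in $H$ when the count of $(a,e)$ increases by one. Here
$$\nabla_{a,e}H=\mathbb E_x\big[\rho(x,a)\,qu\tilde v\;\mathbb E[\Delta g(N)|\mathcal D_3]\big].$$
Apply Cauchy–Schwarz with weight $\rho$, using $\mathbb E_x\rho(x,a)\lesssim z/n$ and $k\mu_0(a)\rho(x,a)\lesssim z\pi_0(a|x)$. With (9), this yields
$$\operatorname{Var}H\lesssim\frac{z^2}n\big\langle u^3v^2\,\mathbb E(\Delta g(N))^2\big\rangle\lesssim\frac1n\Big\langle\frac{v^2}u\Phi\Big\rangle .$$

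Adding the squared bias and the three variance terms, and applying (7) with $y=z$, proves (8). ∎

**Choice of parameters when $\Lambda<1$.** Since $KM/s>1$, we have $n^2m^{-1}\psi(1/m)<K$, and so $\delta_*>1/m$. Take $\ell=1$ and $z=1/(48\delta_*)$. Then $\Gamma=72$, $z\le n$, and $Kz/n^2\lesssim\psi(\delta_*)$. The right side of (8) is $\lesssim C/n+\psi(\delta_*)^2$, as required.

**Choice of parameters when $\Lambda\ge1$.** Take $z=m/48$ and $\ell=\max\{1,\lfloor(L_*-1)/22\rfloor\}$, so that $\ell\asymp L_*$. The first term of (8) is then of the order of the third term of (1). The bracket in (8) is
$$\lesssim\frac{\psi(1/m)^2}\Lambda\le\frac{\ell^2(1+\ell/m)^2}\Lambda\,\psi\Big(\frac1{\ell(\ell+m)}\Big)^2 .$$
Moreover,
$$\Gamma\ell^2(1+\ell/m)^2\le(72\cdot48^2\cdot4)^\ell(1+\ell/m)^{2\ell}\le(2+\ell/m)^{22\ell}.$$
It is therefore enough that $(2+\ell/m)^{22\ell}\lesssim\Lambda$. If $L_*\ge23$, this follows from $22\ell\le L_*-1$ and the minimality of $L_*$. If $L_*\le22$ and $m\ge1$, the left side is at most $3^{22}$. In the remaining case, $L_*\le22$ and $m<1$, we have $\mathcal R_n\gtrsim1$. The clipped estimator always has error at most one, which covers this case and gives the truncation in (1). ∎

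### B.4. Proof of Proposition 3.4

The error is at most one, so we may assume $m\ge1$ for the first claim. Conditionally on $\hat\mu$, Lemma B.4 and the parameter choices above apply unchanged. It remains to show that $\mathbb E(\tilde V-V)^2\lesssim C/n+m^{-2}$.

Let $\bar\mu(a)$ be the unclipped average and put $\epsilon_a=\bar\mu(a)/\mu_0(a)-1$. This is an average of $\lceil n/2\rceil$ independent centered variables, each with absolute value and variance at most $2K/s$. Hence
$$\mathbb E\epsilon_a^4\lesssim m^{-2}+m^{-3}\lesssim m^{-2}.$$
Clipping occurs only when $|\epsilon_a|\ge1/2$. It follows that $|\xi_a-1|\lesssim|\epsilon_a|$ and $|\xi_a-1+\epsilon_a|\lesssim\epsilon_a^2$.

Where $v>0$, define the probability vectors $\alpha_a=\pi(a|x)p(e|a)/v$ and $\beta_a=\pi_0(a|x)p(e|a)/u$. Since $\sum_a\beta_a\xi_a\ge1/8$,
$$\frac{u\tilde v}{v\tilde u}-1=\frac{\sum_a\alpha_a\xi_a}{\sum_a\beta_a\xi_a}-1=\sum_a(\beta_a-\alpha_a)\epsilon_a+O\Big(\sum_a(\alpha_a+\beta_a)\epsilon_a^2\Big).$$
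Multiply by $qv$ and apply $\langle\cdot\rangle$ to obtain $\tilde V-V$. By Minkowski's inequality, the remainder has $L^2$ norm $\lesssim1/m$.

The linear part is $\sum_ac_a\epsilon_a$, where $|c_a|\le\mu(a)+\mu_0(a)\,\mathbb E[w(x,e)|a]$ and the expectation is under the logging distribution. The linear part has mean zero. By Jensen's inequality, its variance is at most
$$\frac2n\,\mathbb E_x\Big(\sum_a\pi_0(a|x)\frac{c_a}{\mu_0(a)}\Big)^2\le\frac2n\sum_a\frac{c_a^2}{\mu_0(a)}\lesssim\frac Cn .$$
This proves the first claim.

For the second claim, note that $L_*\lesssim\log(KM)$. If $CM\ge\log^2(KM)$, then for every $m>0$,
$$\frac{CM}{L_*(L_*+m)}\gtrsim\frac{L_*}{L_*+m}\ge\frac1{1+m}.$$
Thus $\mathcal R_n\gtrsim\min\{1,m^{-2}\}$. ∎

### B.5. Derivation of the Corollaries

*Corollary 4.1.* For $\gamma=1/2$, the quantity $(n/s)\psi(1/m)$ diverges with $n$. For large $n$, we therefore have $\Lambda=KM/s\ge6$, $L_*\asymp\log\Lambda$, and $m\ge L_*$. The third term of (1) is then of order $(C/n)\Lambda/\log\Lambda$, which absorbs the first. The second term and the extra term $m^{-2}$ of Proposition 3.4 are both $o(1/n)$.

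*Corollary 4.2.* Let $L_0=\log(2+\Lambda)$, so that $L_*\lesssim L_0\lesssim\log(KM)$. If $m\ge L_0$, then $2+L_*/m\lesssim1$, and the definition of $L_*$ gives $L_*\asymp L_0$. Hence $L_*(L_*+m)\asymp mL_0$. If $m<L_0$, then both $CM/(L_*(L_*+m))$ and $CM/(mL_0)$ are $\gtrsim CM/L_0^2\gtrsim1$, so both rates are of order one. This proves the rate, and Proposition 3.4 covers unknown exposures. Since $\Lambda$ does not depend on $n$, the sample size follows by solving for each term.

*Corollary 4.3.* The first two terms of (1) vanish exactly when $\alpha>1/2$. Assume this and consider the third term.

- If $\alpha+\beta>1$, then $m\to\infty$ and the term vanishes.
- If $\alpha+\beta<1$, then $m$ decays polynomially in $K$, while $\Lambda\le KM$. Thus $L_*$ stays bounded and the term does not vanish.
- If $\alpha+\beta=1$, then $m\to1$ and $\alpha>\beta$. Thus $\Lambda\to\infty$, so $L_*\to\infty$ and the term vanishes. ∎
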